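# Exact statistical efficiency of SGD with general and cyclical learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent (SGD) matches empirical risk minimization when its learning rate is small and changes slowly. Practical schedules often have neither property. We determine, including the constant, the smallest mean squared error that *any* estimator can extract from one SGD run, uniformly over smooth strongly convex problems of all dimensions. For irregular step sequences, we give a variational formula in the small-step regime and a necessary and sufficient condition for full efficiency. For cyclical schedules, we obtain a phase diagram in the amplitude and the period. Short cycles either inflate the variance by an explicit function of the condition number or rule out root-$n$ estimation. For long cycles, the efficiency is the squared $L^2$ distance from the constant function to a span of differential monomials of the schedule. Linear, cosine and polynomial decay all have closed-form constants. The optimal estimators are online linear averages, and for long cycles they come with pivotal confidence intervals.

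## 1 Introduction

Statistical inference for SGD rests on the theorem of Ruppert [1988] and Polyak and Juditsky [1992]. With steps $\eta_t\asymp t^{-\alpha}$ and $1/2<\alpha<1$, the average of the iterates has the same limiting covariance as the empirical risk minimizer. Practitioners tend to use larger steps, which they decay linearly to zero (`Linear-D2Z`) or vary periodically [Smith, 2017, Loshchilov and Hutter, 2017].

Anonymous [2025] began a theory for such schedules. That paper bounds the moments of the iterates for general steps, obtains a mean squared error of $O(n^{-1/2})$ for `Linear-D2Z`, and shows that periodic steps produce a cyclostationary limit. It leaves central limit theory and uncertainty quantification open. Its results describe the iterates, whereas inference may use the entire run. We therefore ask how much of the information in $n$ samples survives a given schedule, and how to recover it.

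### 1.1 SGD preliminaries

Let $\theta^\star$ minimize $F(\theta)=\mathbb E f(\theta,\xi)$ on $\mathbb R^d$. For i.i.d. samples $\xi_t$ and deterministic steps $\eta_t=\eta_{t,n}\ge0$, SGD computes

$$\theta_t=\theta_{t-1}-\eta_tg_t,\qquad g_t=\nabla f(\theta_{t-1},\xi_t),\qquad t\in[n].\tag{1.1}$$

Put $H=\nabla^2F(\theta^\star)$, $Z_t=\nabla f(\theta^\star,\xi_t)$ and $\Sigma=H^{-1}\operatorname{Cov}(Z_1)H^{-1}$. The efficient covariance is $\Sigma/n$.

An *estimator* is any measurable function of $(\theta_0,g_1,\dots,g_n)$. It may use the schedule, so it sees every iterate. We study

$$\mathfrak R_n=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb E|\hat\theta-\theta^\star|^2,$$

where the class $\mathcal P$ of Section 2.1 is normalized by $\operatorname{tr}\Sigma\le1$. Thus $n\mathfrak R_n\to1$ means that the schedule loses nothing.

### 1.2 Main contributions

Let the steps have size $\gamma\asymp n^{-\alpha}$, with $0<\alpha<1$.

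(1) We treat step sequences with no smoothness, monotonicity or periodicity, and prove a converse to the Polyak–Juditsky theorem that applies to all estimators.

**Theorem 1.1** (Theorem 2.1, informal)**.** *If $\alpha>1/2$, then $n\mathfrak R_n$ is asymptotically the value of an explicit convex program. For $\alpha\neq1/2$, an efficient estimator exists if and only if $\alpha>1/2$ and the steps are nearly constant on most windows of length $1/\gamma$.*

(2) We find the limit of $n\mathfrak R_n$ for cyclical schedules.

**Theorem 1.2** (Theorems 2.2 and 2.4, informal)**.** *Let $\eta_t=\gamma\phi(t/T)$ have period $T\asymp n^\beta$ and coefficient of variation $\mathrm{cv}$, and let the Hessian have spectrum in $[\mu,L]$. Then the limit is as follows.*

| | short cycles, $\beta<\alpha$ | long cycles, $\beta>\alpha$ |
|---|---|---|
| $\alpha>1/2$ | $1+\big(\frac{L-\mu}{L+\mu}\big)^2\mathrm{cv}^2$ | $1$ |
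| $\alpha<1/2$ | $\infty$, with $\mathfrak R_n\asymp n^{-2\alpha}$ | $\operatorname{dist}_{L^2}(1,\mathcal N)^{-2}$ |

*Here $\mathcal N$ is spanned by finitely many explicit products of $\phi,\ \phi'/\phi,\ (\phi'/\phi)'/\phi,\dots$*

(3) With $J=\lfloor1/(2\alpha)\rfloor$, the limit is $(J+1)^2$ for linear decay and $2J+1$ for cosine decay. For $\eta_t\propto t^{-\alpha}$ it is $\prod_{j\le J}\big(\frac{1-j\alpha}{j\alpha}\big)^2$, which continues the Polyak–Juditsky theorem below $\alpha=1/2$ with the optimal constant. Corollary 2.3 supplies confidence intervals.

### 1.3 Related works

Bonnerjee et al. [2026] prove a central limit theorem at rate $n^{-1/4}$ for a tail average of Q-learning under `Linear-D2Z`. Lauand and Meyn [2024] bound the mean squared error of ordinary averaging by $O(n^{-2\alpha}\vee n^{-1})$ and show that the bias can dominate. Richardson–Romberg extrapolation reduces this bias by combining several constant-step runs [Dieuleveut et al., 2020, Sheshukova et al., 2024, Li et al., 2026]. Weighted averages along one run are studied by Dippon and Renz [1997] and Wei et al. [2023]. These works analyze particular estimators.

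Belomestny et al. [2026] give single-trajectory lower bounds for estimating $\Sigma$. The preprint [MLAA, 2026] shows that averaging weights chosen from the path have the same minimax value as fixed weights. We know of no earlier computation of the limits in Theorem 1.2.

Several of our tools are borrowed. The rotation argument in Lemma B.2 follows Nemirovski and Yudin [1983]. Matching a linear estimator with a hardest subproblem follows Donoho [1994]. The bias expansion is a time-inhomogeneous relative of those of Talay and Tubaro [1990] and Dieuleveut et al. [2020]. Studentizing with orthogonal contrasts comes from time series [Müller, 2007].

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a multilinear form. We set $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. The all-ones vector is $\mathbf 1$, and unmarked integrals are over $[0,1]$. The constants $c,C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, never depend on $n$, on $d$, or on the problem in $\mathcal P$.

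## 2 Exact minimax risk of an SGD run

### 2.1 Technical assumptions

Fix $0<\mu<L$, a constant $M\ge L+1$, and an integer $s\ge4$. The class $\mathcal P$ consists of all problems, in all dimensions, that satisfy the following.

**Assumption 2.1.** *$\mu I\preceq\nabla^2F(\theta)\preceq LI$ for all $\theta$.*

**Assumption 2.2.** *$f(\cdot,\xi)\in C^{s+1}$. The quantities $|\nabla f(\theta^\star,\xi)|$ and $\sup_\theta|\nabla^jf(\theta,\xi)|$, for $2\le j\le s+1$, are at most $\Lambda(\xi)$, where $\|\Lambda\|_s\le M$.*

**Assumption 2.3.** *$\operatorname{tr}\Sigma\le1$ and $|\theta_0-\theta^\star|\le1$.*

Throughout, $\bar\lambda=(\mu+L)/2$, and $\gamma\asymp n^{-\alpha}$ with $0<\alpha<1$. The constant $\gamma_0>0$ is small and depends only on $\mu,L,M,s$.

### 2.2 A general formula for irregular step-sizes

We require only that the steps are bounded and make no long pauses. For some constants $c_0,C_0>0$,

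$$0\le\eta_t\le\gamma,\qquad \sum_{j<i\le t}\eta_i\ge c_0\gamma(t-j)-C_0\quad(0\le j<t\le n).\tag{2.1}$$

Let $\Phi^\lambda_{j,t}=\prod_{j<i\le t}(1-\lambda\eta_i)$. For $w\in\mathbb R^n$, define

$$(\mathcal K_\lambda w)_t=\lambda\eta_t\sum_{k>t}w_k\Phi^\lambda_{t,k-1},\qquad \mathcal A_\lambda w=w+\Big(1-\frac\lambda{\bar\lambda}\Big)(\mathcal K_\lambda w-w).$$

The two relevant functionals of the schedule are

$$\mathcal V_n=n\min_{\sum w_t=1}\ \max_{\mu\le\lambda\le L}|\mathcal A_\lambda w|^2,\qquad \omega_n=\max_{1\le k\le1/\gamma}\ \frac1{n\gamma}\sum_{t=1}^{n-k}|\eta_{t+k}-\eta_t|.$$

**Theorem 2.1.** *Assume (2.1).*

*(i) We have $n\mathfrak R_n\ge\mathcal V_n-o(1)$ and $\mathfrak R_n\lesssim n^{-1}+\gamma^2$. If $\alpha>1/2$, then*

$$n\mathfrak R_n=\mathcal V_n+o(1),$$

*and this is attained by $\sum_tw_t(\theta_{t-1}-g_t/\bar\lambda)$ with deterministic weights.*

*(ii) Let $\alpha\ne1/2$. Then $n\mathfrak R_n\to1$ if and only if $\alpha>1/2$ and $\omega_n\to0$.*

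The proof is in Section A.1.

*Remark 2.1.* The classical hypothesis $|\eta_{t+1}-\eta_t|=o(\eta_t^2)$ implies $\omega_n\to0$. Part (ii) shows that this averaged form of the hypothesis is necessary, whatever estimator is used.

### 2.3 Decaying step-sizes and long cycles

Let $\eta_t=\gamma\phi(t/T)$, where $T\asymp n^\beta$ is an integer and $\alpha<\beta\le1$. The profile $\phi:\mathbb R\to[0,1]$ is 1-periodic. It is positive and $C^\infty$ outside a periodic set $\mathcal E$ that is finite modulo 1. We impose two further conditions:

- If $\beta\le1/2$, then $\mathcal E=\emptyset$.
- If $\beta=1$, then $T=n$ and $0\in\mathcal E$. This case covers a single decay.

Set $\phi_0=\phi$ and $\phi_{m+1}=\phi_m'/\phi$. Up to scale, these are derivatives with respect to the clock $\sum_{i\le t}\eta_i$. For $\mathbf m=(m_1,\dots,m_j)$ with $j\ge1$ and integers $m_i\ge0$, put

$$\phi_{\mathbf m}=\prod_{i=1}^j\phi_{m_i},\qquad \kappa(\mathbf m)=j\alpha+(\beta-\alpha)\sum_im_i,\qquad \mathcal N=\operatorname{span}\{\phi_{\mathbf m}:\kappa(\mathbf m)<1/2\}.$$

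Call $W$ *admissible* if it is smooth, 1-periodic, zero near $\mathcal E$, and orthogonal to $\mathcal N$ in $L^2[0,1]$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, or take $\chi\equiv1$ if $\beta=1$. Define

$$w_t=n^{-1}\chi(t/n)W(t/T),\qquad U_W=\sum_tw_t(\theta_{t-1}-\theta_0).$$

**Theorem 2.2.** *Let $K=\lceil1/\min(\alpha,\beta-\alpha)\rceil$ and $s\ge2K$. Suppose that no $\mathbf m$ has $\kappa(\mathbf m)=1/2$. Then*

$$\lim_{n\to\infty}n\mathfrak R_n=V:=\operatorname{dist}_{L^2[0,1]}(1,\mathcal N)^{-2}\in[1,\infty].\tag{2.2}$$

*Moreover, for every admissible $W$,*

$$\sup_{\mathcal P}\Big\|U_W-\Big(\int W\Big)(\theta^\star-\theta_0)+H^{-1}\sum_tw_tZ_t\Big\|=o(n^{-1/2}).\tag{2.3}$$

*Both statements also hold for $\eta_t=\eta_1t^{-\alpha}$ with $0<\eta_1\le\gamma_0$. In that case take $T=n$, $\gamma=\eta_n$, $\mathcal E=\mathbb Z$ and $\phi(u)=u^{-\alpha}$ on $(0,1]$.*

The proof is in Section A.2.

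*Remark 2.2 (Beyond step-size extrapolation).* Richardson–Romberg weights cancel the powers of $\eta_t$. Under a cyclical schedule, the iterates also lag behind the learning rate, and the derivatives $\phi_m$ record this lag. The theorem shows that every such term of size above $n^{-1/2}$ must be cancelled. Nonlinear processing cannot reduce the cost of doing so.

**Corollary 2.3** (Inference)**.** *In the setting of Theorem 2.2, fix a problem in $\mathcal P$. Let $W_0,\dots,W_r$ be admissible, mutually orthogonal and of equal norm, with $\int W_0=1$ and $\int W_i=0$ for $i\ge1$. Put $\hat\theta=\theta_0+U_{W_0}$. Then*

$$\sqrt n(\hat\theta-\theta^\star)\Rightarrow N\Big(0,\ \Sigma\int\chi^2\int W_0^2\Big).$$

*If $v^\top\Sigma v>0$, then $\langle v,\hat\theta-\theta^\star\rangle\big/\big(r^{-1}\sum_{i=1}^r\langle v,U_{W_i}\rangle^2\big)^{1/2}$ converges in law to Student's $t_r$.*

*Proof.* Apply the Lindeberg theorem to (2.3), jointly for $W_0,\dots,W_r$. Orthogonality and equality of norms make the Gaussian limits independent and identically distributed. ∎

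Such functions exist whenever $V<\infty$, and the variance factor can be made arbitrarily close to $V$. The procedure stores $r+1$ running sums and needs no knowledge of $H$, $\mu$ or $L$.

### 2.4 Cyclical step-sizes with short periods

Now let $0\le\eta_t\le\gamma$ be any $T$-periodic sequence, with $T$ dividing $n$ and mean $\bar\eta\ge c\gamma$. Put $\mathrm{cv}^2=T^{-1}\sum_{t\le T}(\eta_t/\bar\eta-1)^2$.

**Theorem 2.4.** *(i) If $\alpha>1/2$ and $T\gamma\to0$, then*

$$n\mathfrak R_n=1+\Big(\frac{L-\mu}{L+\mu}\Big)^2\mathrm{cv}^2+o(1).$$

*(ii) If $\alpha<1/2$ and $T\gamma=O(1)$, then $\mathfrak R_n=n^{-2\alpha+o(1)}$, however large $s$ is. If also $T\gamma\le n^{-c}$ for some $c>0$, then $\mathfrak R_n\asymp\gamma^2$.*

The proof is in Section A.3.

*Remark 2.3.* The optimal estimator in (i) averages the iterates and the gradients after a burn-in. It then takes one gradient step of length $2/(L+\mu)$. Part (ii) shows that the phases of a short cycle cannot play the role of the separate runs in Richardson–Romberg extrapolation.

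## 3 Examples

Let $1/(2\alpha)\notin\mathbb N$ and $J=\lfloor1/(2\alpha)\rfloor$.

### 3.1 `Linear-D2Z` rate

If $\beta>\max(\alpha,1/2)$, then $\mathcal N=\operatorname{span}(\phi,\dots,\phi^J)$. Hence $1/V$ is the minimum of $\int P(\phi)^2$ over polynomials of degree at most $J$ with $P(0)=1$. Suppose $\phi$ takes more than $J$ values off $\mathcal E$. Let $p_j$ be the orthonormal polynomials for the law of $\phi(u)$, with $u$ uniform. Cauchy–Schwarz gives

$$V=\sum_{j=0}^Jp_j(0)^2.\tag{3.1}$$

For linear decay, and for triangular cycles that reach zero, this law is uniform. Then $p_j(0)^2=2j+1$, so $V=(J+1)^2$.

A fixed peak, $\eta_t=\eta(1-t/n)$ with $\eta\le\gamma_0$, can also be handled. The last $n'=\lfloor n^{1/(1+\alpha)}\rfloor$ steps form a linear decay with peak of order $(n')^{-\alpha}$. By Lemma B.1, $|\theta_{n-n'}-\theta^\star|\le1$ with probability tending to one. Conditioning on that iterate and using the uniformity in (2.3), Corollary 2.3 gives confidence intervals of length $O_{\mathbb P}(n^{-1/(2+2\alpha)})$. For sufficiently smooth losses, this exponent is arbitrarily close to $1/2$.

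### 3.2 Cosine learning rate

Let $\phi(u)=(1+\cos2\pi u)/2$. For $\beta>\max(\alpha,1/2)$, the $p_j$ are Chebyshev polynomials and $p_j(0)^2=2$ for $j\ge1$. Thus $V=2J+1$. A single cosine decay gives the same value. For short cycles with $T\ge3$, Theorem 2.4 applies with $\mathrm{cv}^2=1/2$.

The derivative terms can change the answer drastically. Take $\phi=a+b\cos2\pi u$ with $0<b<a$ and $a+b\le1$. Then

$$4\pi^2a=4\pi^2\phi+\phi''=4\pi^2\phi+\phi\phi_1^2+\phi^2\phi_2 .$$

If $\alpha<\beta$ and $\alpha+2\beta<1/2$, this gives $1\in\mathcal N$ and $V=\infty$. No estimator then has risk $O(1/n)$, even though each cycle lasts polynomially many relaxation times.

### 3.3 Polynomially decaying learning rate

For distinct $\nu_j>-1/2$, the $L^2[0,1]$ distance from $1$ to the span of the functions $u^{\nu_j}$ is $\prod_j|\nu_j|/(1+\nu_j)$ [Borwein and Erdélyi, 1995, Section 4.2]. Taking $\nu_j=-j\alpha$ gives

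$$V=\prod_{j=1}^J\Big(\frac{1-j\alpha}{j\alpha}\Big)^2 .$$

For example, $\eta_t\propto t^{-1/3}$ permits root-$n$ estimation and retains exactly one quarter of the information.

## 4 Conclusion

A schedule can lose information in two ways. Fast oscillation weights the samples unevenly. Large steps create a bias that can be removed only by using the variation of the schedule. We have computed the cost of each.

The results have three limitations.

- The risk is uniform in the dimension, and our hard instances have dimension much larger than $n^2$. In fixed dimension, an estimator that learns the curvature may do better. The upper bounds and the confidence intervals hold in every dimension.
- For $\alpha<1/2$, we do not have the exact constant for irregular schedules, or for long cycles with $\mathcal E\neq\emptyset$ and $\beta\le1/2$.
- The boundary exponents $\kappa(\mathbf m)=1/2$ are excluded.

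## References

Anonymous. Asymptotic theory of SGD with a general learning-rate. NeurIPS submission, 2025.

D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

S. Bonnerjee, Z. Lou, and W. B. Wu. Sharp asymptotic theory for Q-learning with LD2Z learning rate and its generalization. arXiv:2604.04218, 2026.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

J. Dippon and J. Renz. Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.*, 35, 1997.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

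J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.

I. Loshchilov and F. Hutter. SGDR: stochastic gradient descent with warm restarts. *ICLR*, 2017.

[MLAA] Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

U. Müller. A theory of robust long-run variance estimation. *J. Econometrics*, 141, 2007.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 2009.

D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, 1988.

M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106, 2024.

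L. N. Smith. Cyclical learning rates for training neural networks. *WACV*, 2017.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 8, 1990.

Z. Wei, W. Zhu, and W. B. Wu. Weighted averaged stochastic gradient descent: asymptotic normality and optimality. arXiv:2307.06915, 2023.

## A Postponed Proofs

In the upper bounds we translate so that $\theta^\star=0$. Put $R(x)=\nabla F(x)-Hx$, so that $|R(x)-R(x')|\le C(|x|+|x'|)|x-x'|$. Then

$$g_t=H\theta_{t-1}+\zeta_t,\qquad \zeta_t=Z_t+\Delta_t+R(\theta_{t-1}),\tag{A.1}$$

where the $\Delta_t$ are martingale differences with $\|\Delta_t\|\le C\|\theta_{t-1}\|$.

For every schedule in Section 2 and every fixed $\delta>0$, the steps after time $\delta n/2$ are $O(\gamma)$. Those between $\delta n/2$ and $\delta n$ sum to at least $cn\gamma$. Lemma B.1 therefore gives

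$$\|\theta_t\|_s\le C\quad\text{for all }t,\qquad \|\theta_t\|_s\le C_\delta\sqrt\gamma\quad\text{for }t\ge\delta n.\tag{A.2}$$

### A.1 Proof of Theorem 2.1

By (2.1), $0\le\Phi^\lambda_{j,t}\le Ce^{-c\gamma(t-j)}$, uniformly in $\lambda\in[\mu,L]$. So the kernel of $\mathcal K_\lambda$ is dominated by $C\gamma e^{-c\gamma(k-t)}$, and Young's inequality gives

$$\sum_t\sup_\lambda(\mathcal A_\lambda w)_t^2\le C|w|^2.\tag{A.3}$$

Since $\mathcal A_{\bar\lambda}w=w$, we have $1\le\mathcal V_n\le C$, and optimal weights satisfy $|w|\le Cn^{-1/2}$. For any $w$ of this size with $\sum w_t=1$, telescoping gives

$$\sum_t(\mathcal K_\lambda w)_t=\sum_kw_k(1-\Phi^\lambda_{0,k-1})=1+O((n\gamma)^{-1/2}).\tag{A.4}$$

Solving the linear recursion given by (1.1) and (A.1) yields, for every $w$,

$$\sum_tw_t\Big(\theta_{t-1}-\frac{g_t}{\bar\lambda}\Big)=\Big(I-\frac H{\bar\lambda}\Big)\sum_tw_t\Phi^H_{0,t-1}\theta_0-\sum_t(\mathcal A_Hw)_tH^{-1}\zeta_t.\tag{A.5}$$

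Here the matrix $H$ is substituted for the variable $\lambda$.

**Upper bound.** Take optimal weights $w$ and a small $\delta>0$. Multiply $w_t$ by $\chi_t$, which is $0$ for $t\le\delta n$, is $1$ for $t\ge2\delta n$, and is linear in between. By Cauchy–Schwarz, the sum of the weights changes by $O(\sqrt\delta)$. By the kernel bound,

$$|\mathcal A_\lambda(\chi w)-\chi\mathcal A_\lambda w|\le C|w|/(\delta n\gamma).$$

After normalizing, we have weights $\tilde w$ that sum to one, vanish up to time $\delta n$, and satisfy $n\max_\lambda|\mathcal A_\lambda\tilde w|^2\le\mathcal V_n+C\sqrt\delta+o(1)$.

Use $\tilde w$ in (A.5). The terms in $Z_t$ have second moment

$$\operatorname{tr}\Big(\sum_t(\mathcal A_H\tilde w)_t^2\,\Sigma\Big)\le\max_\lambda|\mathcal A_\lambda\tilde w|^2.$$

The term in $\theta_0$ and the remaining terms with $t\le\delta n/2$ are $O(e^{-c\delta n\gamma})$ in norm. By (A.2) and (A.3), the other terms in $\Delta_t$ contribute $O(\sqrt{\gamma/n})$, and those in $R$ contribute $O(\gamma)$. This proves $\mathfrak R_n\lesssim n^{-1}+\gamma^2$. If $\alpha>1/2$, letting $\delta\to0$ slowly gives $n\mathfrak R_n\le\mathcal V_n+o(1)$.

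**Lower bound.** For probability measures $\pi$ on $[\mu,L]$, the $\pi$-average of $|\mathcal A_\lambda w|^2$ is convex in $w$, and it is linear and weakly continuous in $\pi$. The minimax theorem and Carathéodory's theorem give finitely many points $\lambda_k$ and probabilities $\pi_k$ such that

$$\sum_k\pi_k|\mathcal A_{\lambda_k}w|^2\ge\Big(\sum_tw_t\Big)^2\mathcal V_n/n\qquad\text{for all }w.$$

Consider the following quadratic problem with minimizer $0$ and additive noise. It has one noiseless coordinate of curvature $\bar\lambda$, started at $1$. For each $k$ it has a block $\mathbb R^N$ of curvature $\lambda_k$, started at $0$. The noise in that block is $\pm\lambda_k\sqrt{\pi_k}\,\mathbf e_I$, with a random sign and $I$ uniform on $[N]$. This problem lies in $\mathcal P$.

With probability at least $1-n^2/N$, the indices $I_1,\dots,I_n$ are distinct. On this event, (A.5) shows that the point (B.1) has squared norm

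$$\Big(1-\sum_tw_t\Big)^2+\sum_k\pi_k|\mathcal A_{\lambda_k}w|^2\ \ge\ \frac{\mathcal V_n}{n+\mathcal V_n}.$$

Apply Lemma B.2 and let $N\to\infty$. This completes (i).

**Proof of (ii).** We first show that $\mathcal V_n\to1$ if and only if $\omega_n\to0$. Put $\tau_t=\sum_{k>t}\Phi^\lambda_{t,k-1}$ and $e=\mathcal K_\lambda\mathbf 1-\mathbf 1$. The entries of $e$ are bounded, and

$$e_t=\lambda\eta_t\tau_t-1=\tau_t-\tau_{t-1}=\lambda\sum_{k>t}(\eta_t-\eta_k)\Phi^\lambda_{t,k-1}-\Phi^\lambda_{t,n}.\tag{A.6}$$

Suppose $\omega_n\to0$. The triangle inequality gives $\sum_t|\eta_{t+k}-\eta_t|\le Cn\gamma(1+k\gamma)\omega_n$ for every $k$. By the last expression in (A.6), $|e|^2=o(n)$ uniformly in $\lambda$. Uniform weights then give $\mathcal V_n\to1$.

Conversely, suppose $\mathcal V_n\to1$, and let $w$ be optimal. By (A.4), both $w$ and $\mathcal A_Lw$ have sum $1+o(1)$. Both have squared norm at most $(1+o(1))/n$. So both are within $o(n^{-1/2})$ of $\mathbf 1/n$. Since $L\ne\bar\lambda$, it follows that $|e|^2=o(n)$ for $\lambda=L$.

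For $t\le n-1/\gamma$ we have $\tau_t\ge c/\gamma$ and $\eta_t=(1+e_t)/(L\tau_t)$. Hence, when $t+k\le n-1/\gamma$,

$$|\eta_{t+k}-\eta_t|\le C\gamma\Big(|e_t|+|e_{t+k}|+\gamma\sum_{t<i\le t+k}|e_i|\Big).$$

Summing over $t$ gives $\omega_n\to0$.

Together with (i), this settles $\alpha>1/2$. For $\alpha<1/2$, use Lemma B.3 with $r=1$, $\lambda_1=\bar\lambda$, $q(1)=\gamma/\bar\lambda$ and $\psi(q)=Bn^{-1/2}(1-\bar\lambda q/\gamma)$. For fixed $B$, the coefficients of $\psi$ tend to zero.

By (2.1) and Cauchy–Schwarz, $\sum\eta_i^2\ge c\gamma$ over any $C/\gamma$ consecutive steps. Hence $c_1\le\bar\lambda q(t)/\gamma\le1$ for some $c_1\in(0,1)$. The lemma gives

$$\liminf n\mathfrak R_n\ge \frac{B^2}{\bar\lambda^2+B^2(1-c_1)^2/(1-\nu)}.$$

This exceeds $1$ for small $\nu$ and large $B$. ∎

### A.2 Proof of Theorem 2.2

Write $\eta(t)=\gamma\phi(t/T)$ for real $t$. Put $\epsilon=\max\{\gamma,1/(T\gamma)\}$, so that $\epsilon^K=O(1/n)$. Let

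$$\mathcal G_\delta=\{t\in[\delta n,(1-\delta)n]:\operatorname{dist}(t/T,\mathcal E)\ge\delta\}.$$

On this set $\eta(t)\asymp\gamma$.

**Step 1: calculus along the schedule.** Define

$$\mathcal D=\frac1\eta\frac d{dt},\qquad DX(t)=\frac{X(t+1)-X(t)}{\eta(t)},\qquad Y_m=\mathcal D^m\eta .$$

The monomial $Y_{\mathbf m}=\prod_iY_{m_i}$ equals $\rho_{\mathbf m}\phi_{\mathbf m}(t/T)$, where

$$\rho_{\mathbf m}=\gamma^j(T\gamma)^{-\sum m_i}\asymp n^{-\kappa(\mathbf m)}.$$

Call $\sum_i(m_i+1)$ its *weight*. A monomial of weight $k$ is $O(\epsilon^k)$ on $\mathcal G_\delta$.

A *$Y$-polynomial* is a combination, with bounded coefficients, of monomials from a fixed finite list. It has no constant term. For a $Y$-polynomial $X$, Taylor's formula gives, on $\mathcal G_\delta$,

$$DX=\tilde DX+O(\gamma^{-1}T^{-K-1})=\tilde DX+O(\epsilon^K),\qquad \tilde D=\sum_{k=1}^K\frac1{k!}\mathcal D(\eta\mathcal D)^{k-1}.\tag{A.7}$$

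The operator $\tilde D$ maps $Y$-polynomials to $Y$-polynomials and raises weights. Its terms with $k\ge2$ also raise degrees.

A *test function* is a sequence of smooth functions $G=G_n$, supported in some $\mathcal G_\delta$, with $|G^{(j)}|\le C_jT^{-j}$ for all $j\ge0$. Write $X=O_w(\epsilon^l)$ if $n^{-1}\sum_tG(t)X_t=O(\epsilon^l)$ for every test function, uniformly over $\mathcal P$.

If $G$ is a test function, so are $G\eta/\gamma$ and $T\gamma\{(G/\eta)(t-1)-(G/\eta)(t)\}$. Summation by parts therefore shows that

$$X=O_w(\epsilon^l)\quad\Longrightarrow\quad \eta X=O_w(\epsilon^{l+1})\ \text{ and }\ DX=O_w(\epsilon^{l+1}).\tag{A.8}$$

**Step 2: the mean.** For a function $p$, write $[p]_t=\mathbb Ep(\theta_{t-1})$. Let $\mathcal H_k$ denote the homogeneous polynomials given by symmetric $k$-linear forms of operator norm $O(1)$.

*Claim.* For $0\le l\le K$, $1\le k<2K$ and $p\in\mathcal H_k$, the sequence $[p]$ is a $Y$-polynomial plus $O_w(\epsilon^l)$.

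We use induction on $l$ and, for fixed $l$, downward induction on $k$. The case $l=0$ follows from (A.2). For $l\ge1$, set

$$u(x)=\int_0^\infty p(e^{-vH}x)\,dv.$$

Then $u\in\mathcal H_k$ and $\langle\nabla u(x),Hx\rangle=p(x)$. Expanding the polynomial $u(\theta_{t-1}-\eta_tg_t)$ exactly and taking means gives

$$[p]=-D[u]-[h_1]+\sum_{j=2}^k\eta^{j-1}[h_j],\tag{A.9}$$

where

$$h_1=\langle\nabla u,R\rangle,\qquad h_j(x)=\frac{(-1)^j}{j!}\,\mathbb E\,\nabla^ju(x)\big(\nabla f(x,\xi)^{\otimes j}\big)\quad(j\ge2).$$

Since $s\ge2K$, each $h_j$ has bounded derivatives up to order $2K$ on the unit ball. Also $|h_j(x)|\le C(1+|x|)^k$ everywhere. Thus $h_j$ is a sum of elements of $\mathcal H_0,\dots,\mathcal H_{2K-1}$ and a remainder bounded by $C|x|^{2K}$. By (A.2), the remainder has mean $O(\gamma^K)$ on $\mathcal G_\delta$.

Only degrees above $k$ occur in $h_1$, so the downward induction handles $[h_1]$. For $D[u]$ and $\eta^{j-1}[h_j]$, use the claim at level $l-1$ together with (A.7) and (A.8). The constant term of $h_j$, for $j\ge2$, contributes a multiple of the monomial $\eta^{j-1}$. This proves the claim.

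Next, let $G$ be smooth and 1-periodic. Then

$$n^{-1}\sum_t\chi(t/n)G(t/T)=\int G+O(1/n).\tag{A.10}$$

Indeed, for $\beta<1$, Poisson summation writes the left side as $\sum_{k,l}\hat G(k)\hat\chi(n(l-k/T))$. Both transforms decay faster than any power, and every term other than $k=l=0$ has $|k|\ge T$ or $|n(l-k/T)|\ge n/T$. For $\beta=1$, (A.10) is a Riemann sum estimate.

Apply the claim with $l=K$ to $p(x)=\langle v,x\rangle$, where $|v|=1$, and use the test function $\chi(t/n)W(t/T)$. Monomials with $\kappa(\mathbf m)<1/2$ contribute $O(1/n)$, by admissibility and (A.10). All other monomials are $o(n^{-1/2})$. Taking the supremum over $v$ gives

$$\Big|\sum_tw_t\mathbb E\theta_{t-1}\Big|=o(n^{-1/2}).$$

**Step 3: the fluctuations.** By (1.1) and (A.1),

$$H\sum_tw_t\theta_{t-1}+\sum_tw_tZ_t=\sum_t\Big(\frac{w_{t+1}}{\eta_{t+1}}-\frac{w_t}{\eta_t}\Big)\theta_t-\sum_tw_t\Delta_t-\sum_tw_tR(\theta_{t-1}),$$

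where $w_t/\eta_t=0$ off the support of $w$. The coefficients of the first sum on the right are $O(1/(nT\gamma))$.

We bound variances by the Efron–Stein inequality. Since $\eta_t\ge c\gamma$ on $\mathcal G_\delta$, we have, for every $j$,

$$\eta_j\sum_{t\in\mathcal G_\delta,\ t\ge j}\exp\Big(-\frac\mu2\sum_{j<i\le t}\eta_i\Big)\le C.$$

For polynomial decay and $j\le\delta n/2$, this holds because the sum is exponentially small.

By Lemma B.1 and (A.2), resampling $\xi_j$ thus changes the first sum by $O(1/(nT\gamma))$ in $L^2$, and the third by $O(\sqrt\gamma/n)$. Both sums therefore have variance $o(1/n)$. The martingale sum has variance $O(\gamma/n)$. Combining this with Step 2 and (A.10) proves (2.3).

Consequently, if $\int W=1$, the estimator $\theta_0+U_W$ has risk at most $(\int\chi^2\int W^2+o(1))/n$.

Let $h$ be the projection of $1$ onto $\mathcal N^\perp$, so that $V=1/\int h^2$. If $V<\infty$, the function $Vh$ lies in $\mathcal N^\perp$, has integral one, and has squared norm $V$. Admissible functions are dense in $\mathcal N^\perp$, because a dense subspace meets a closed subspace of finite codimension densely. Also $\int\chi^2$ can be taken arbitrarily close to $1$. Hence $\limsup n\mathfrak R_n\le V$.

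**Step 4: the lower bound when $\mathcal E=\emptyset$.** We show that $Y=(Y_0,\dots,Y_{K-1})$ can be reconstructed from the sequences $q_i$ of Lemma B.3. Their recursion (B.2) is equivalent to

$$q=\frac1{2\lambda}\big(\eta+\lambda^2\eta q-Dq\big).\tag{A.11}$$

Replace $D$ by $\tilde D$, iterate the right side $K$ times starting from $0$, and discard monomials of weight above $K$. This produces a polynomial $Q_\lambda(Y)$ whose coefficients do not depend on $n$. Its linear part is

$$\sum_{m<K}(-1)^m(2\lambda)^{-m-1}Y_m.$$

Multiplication by $\eta$ and the operator $\tilde D$ both raise weights. So, by (A.7), $Q_\lambda(Y)$ satisfies (A.11) up to $O(\epsilon^K)$. This holds for all $t$, because $\mathcal E=\emptyset$.

Start (B.2) at $q(1)=Q_\lambda(Y(1))=(1+o(1))\eta_1/(2\lambda)$. The error $e=q-Q_\lambda(Y)$ obeys

$$|e(t+1)|\le(1-\mu\eta_t)|e(t)|+C\eta_t\epsilon^K.$$

Therefore $e=O(1/n)$.

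Fix $K$ distinct values $\lambda_i\in\mathcal I$. The map $\mathbf Q=(Q_{\lambda_i})_{i\le K}$ fixes $0$. Its differential there is a scaled Vandermonde matrix, so it is invertible. Let $\mathbf G=(G_0,\dots,G_{K-1})$ be the Taylor polynomial of degree $K$ of the local inverse. Then $\mathbf G(0)=0$ and $\mathbf G(q(t))=Y(t)+O(1/n)$.

Write $h=1-\sum_{\kappa(\mathbf m)<1/2}c_{\mathbf m}\phi_{\mathbf m}$. The monomials in this sum have weight below $K$. For fixed $B$, define

$$\psi=\frac B{\sqrt n}\Big(1-\sum_{\kappa(\mathbf m)<1/2}\frac{c_{\mathbf m}}{\rho_{\mathbf m}}\prod_iG_{m_i}\Big).$$

Its coefficients tend to zero, because $\sqrt n\rho_{\mathbf m}\to\infty$. Moreover, $\psi(0)=B/\sqrt n$, and $\psi(q(t))=Bn^{-1/2}(h(t/T)+o(1))$ uniformly in $t$. Hence $\sum_ta_t^2\to B^2\int h^2$ in Lemma B.3, and

$$\liminf n\mathfrak R_n\ge\frac{B^2}{\bar\lambda^2+B^2(1-\nu)^{-1}\int h^2}.\tag{A.12}$$

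Letting $B\to\infty$ and $\nu\to0$ gives $\liminf n\mathfrak R_n\ge V$, including when $V=\infty$.

**Step 5: the lower bound in the remaining cases.** Now $\beta>1/2$, so $h=P(\phi)$, where $P(0)=1$ and $\deg P\le J=\lfloor1/(2\alpha)\rfloor$. Use Lemma B.3 with $r=1$, $\lambda_1=\bar\lambda$, $q(1)=0$ and

$$\psi(q)=Bn^{-1/2}P(2\bar\lambda q/\gamma).$$

Take $\eta_+=\gamma$, or $\eta_+=\eta_1$ for polynomial decay. Since $J\alpha<1/2$, we have $|\psi|_1\to0$. The perturbations $b_{1,t}$ therefore tend to zero uniformly.

Put $e(t)=\tilde q(t)-\eta_t/(2\bar\lambda)$. On $\mathcal G_{\delta/2}$ we have $e(t)=O(\gamma)$ and

$$|e(t+1)|\le(1-\mu\eta_t)|e(t)|+o(\gamma)\eta_t.$$

Since $T\gamma\to\infty$, it follows that $2\bar\lambda\tilde q(t)/\gamma-\phi(t/T)\to0$ uniformly on $\mathcal G_\delta$.

For bounded profiles, $\tilde q\le\gamma/\mu$ at all times. For polynomial decay, the inequality $\tilde q(t+1)\le(1-\mu\eta_t)\tilde q(t)+\eta_t^2$ gives $\tilde q(t)\le C\eta_t$. In that case $na_t^2\le C(t/n)^{-2J\alpha}$, and $u^{-2J\alpha}$ is integrable. In both cases dominated convergence gives $\sum_ta_t^2\to B^2\int h^2$, so (A.12) holds again. ∎

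### A.3 Proof of Theorem 2.4

Condition (2.1) holds in both parts, because $T\gamma=O(1)$ and $\bar\eta\ge c\gamma$.

**Proof of (i).** By Theorem 2.1, it suffices to evaluate $\mathcal V_n$. Put $v_t=\eta_t/\bar\eta$ and $\varrho=(L-\mu)/(L+\mu)$. As in (A.6),

$$\lambda\bar\eta\tau_t-1=\lambda\sum_{k>t}(\bar\eta-\eta_k)\Phi^\lambda_{t,k-1}-\Phi^\lambda_{t,n}.$$

Abel summation bounds the sum by $O(T\gamma)$. Hence $|\mathcal K_\lambda\mathbf 1-v|^2=o(n)$, uniformly in $\lambda$. Uniform weights then give $\mathcal V_n\le1+\varrho^2\mathrm{cv}^2+o(1)$.

For the reverse inequality, we may assume that $\mathrm{cv}$ is bounded away from zero, since $\mathcal V_n\ge1$. Let $w$ be optimal. Write $(\mathcal K_\lambda w)_t=v_ty_t$, where $y_n=0$ and

$$y_{t-1}=\lambda\bar\eta w_t+(1-\lambda\eta_t)y_t.$$

Then $|y|\le C|w|$, and the increments of $y$ have Euclidean norm at most $C\gamma|w|$. So $y$ is within $CT\gamma|w|=o(n^{-1/2})$ of a sequence that is constant on each period. With (A.4), this gives

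$$\langle v-\mathbf 1,\mathcal K_\lambda w\rangle=\mathrm{cv}^2+o(1).$$

Put $X_\lambda=\langle v-\mathbf 1,\mathcal A_\lambda w\rangle$. We have $\mathcal A_\mu w=(1-\varrho)w+\varrho\mathcal K_\mu w$ and $\mathcal A_Lw=(1+\varrho)w-\varrho\mathcal K_Lw$. Therefore

$$(1+\varrho)X_\mu-(1-\varrho)X_L=2\varrho\,\mathrm{cv}^2+o(1).$$

Thus $|X_\lambda|\ge\varrho\,\mathrm{cv}^2-o(1)$ for some $\lambda\in\{\mu,L\}$. The vectors $\mathbf 1$ and $v-\mathbf 1$ are orthogonal, so Bessel's inequality and (A.4) yield

$$n|\mathcal A_\lambda w|^2\ge\langle\mathbf 1,\mathcal A_\lambda w\rangle^2+X_\lambda^2/\mathrm{cv}^2\ge1+\varrho^2\mathrm{cv}^2-o(1).$$

**Proof of (ii).** Theorem 2.1 gives $\mathfrak R_n\lesssim\gamma^2$. For the lower bound, put $S_1=\sum_{t\le T}\eta_t$ and $S_2=\sum_{t\le T}\eta_t^2$, and extend the steps periodically to $\mathbb Z$. The periodic solution of (B.2) lies in $[0,\gamma/\mu]$ and equals

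$$q^\lambda(t)=\frac{N_t(\lambda)}{1-(\Phi^\lambda_{0,T})^2},\qquad N_t(\lambda)=\sum_{j=t-T}^{t-1}\eta_j^2(\Phi^\lambda_{j,t-1})^2 .$$

The key observation is that $N_t(0)=S_2$ does not depend on the phase $t$. Also $|N_t^{(r)}|\le(2S_1)^rS_2$ on $[0,L]$.

Take $r\ge2$ equally spaced nodes $\lambda_i$ spanning $\mathcal I$. Let $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ be the Lagrange weights for evaluation at $0$. Then

$$|\ell_i|\le\frac{(C(r-1))^{r-1}}{(i-1)!\,(r-i)!},\qquad\text{so}\qquad\sum_i|\ell_i|\le C^r.$$

Put $c_i=\ell_i\{1-(\Phi^{\lambda_i}_{0,T})^2\}/S_1$, so that $|c_i|\le2L|\ell_i|$. The interpolation error formula gives

$$\Big|\frac{S_2}{S_1}-\sum_ic_iq^{\lambda_i}(t)\Big|\le\frac{S_2}{S_1}\cdot\frac{(2LS_1)^r}{r!}\qquad\text{for all }t.$$

Since $S_1=O(1)$, the right side is at most $1/n$ when $r=\lceil2\log n/\log\log n\rceil$ and $n$ is large. If $T\gamma\le n^{-c}$, a fixed $r$ suffices.

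Apply Lemma B.3 with $\nu=1/2$ and $\psi(q)=C_1^{-r}(S_2/S_1-\sum_ic_iq_i)$, where $C_1$ is a large constant. Then $\sum_ta_t^2\to0$, and $\psi(0)\ge C_1^{-r}\bar\eta$. Hence $\mathfrak R_n\ge cC_1^{-2r}\gamma^2$, which proves both claims. ∎

## B Auxiliary Section

The first lemma is known in essence [Anonymous, 2025, Li et al., 2026]. We include its short proof.

**Lemma B.1.** *If all $\eta_t\le\gamma_0$, then*

$$\|\theta_t-\theta^\star\|_s^2\le(1-\mu\eta_t)\|\theta_{t-1}-\theta^\star\|_s^2+C\eta_t^2.$$

*Let $\theta'_t$ be obtained by replacing $\xi_j$ with an independent copy. Then, for $t\ge j$,*

$$\|\theta_t-\theta_t'\|_s\le C\eta_j\exp\Big(-\frac\mu2\sum_{j<i\le t}\eta_i\Big).$$

*Proof.* If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2$ [Rio, 2009]. The vector case follows from the scalar case by projecting onto an independent standard Gaussian vector.

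Apply this with $X=\theta_{t-1}-\theta^\star-\eta_t\nabla F(\theta_{t-1})$ and $Y=\eta_t(\nabla F(\theta_{t-1})-g_t)$. We have

$$\|X\|_s\le(1-\mu\eta_t)\|\theta_{t-1}-\theta^\star\|_s,\qquad \|Y\|_s\le C\eta_t(1+\|\theta_{t-1}-\theta^\star\|_s).$$

This gives the first bound when $\gamma_0$ is small. For $t>j$, the same argument applies to $\theta_t-\theta_t'$ without the additive term. Finally, $\|\theta_j-\theta_j'\|_s\le C\eta_j$. ∎

**Lemma B.2** (Rotation)**.** *For every problem in $\mathcal P$, we have $\mathfrak R_n\ge\mathbb E\min_{w\in\mathbb R^n}|\theta(w)-\theta^\star|^2$, where*

$$\theta(w)=\Big(1-\sum_tw_t\Big)\theta_0+\sum_tw_t\Big(\theta_{t-1}-\frac{g_t}{\bar\lambda}\Big).\tag{B.1}$$

*Proof.* Translate so that $\theta_0=0$. The vectors $\theta_{t-1}-g_t/\bar\lambda$ are an invertible triangular transform of the $g_t$. So the points $\theta(w)$ form the space $\mathcal S=\operatorname{span}(g_1,\dots,g_n)$.

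Rotate the problem by an independent Haar orthogonal matrix $O$. The rotated problem lies in $\mathcal P$, has data $(Og_t)_t$, and has minimizer $O\theta^\star$. Let $\Omega$ equal $I$ on $\mathcal S$ and $-I$ on $\mathcal S^\perp$. Given the samples, $O\Omega$ is also Haar distributed, and it produces the same data as $O$. The two minimizers $O\theta^\star$ and $O\Omega\theta^\star$ are $2\operatorname{dist}(\theta^\star,\mathcal S)$ apart. So the average of the two squared errors of any estimator is at least $\operatorname{dist}(\theta^\star,\mathcal S)^2$. ∎

Let $\mathcal I$ be the middle half of $[\mu,L]$. For a polynomial $\psi$, let $|\psi|_1$ be the sum of the absolute values of its coefficients.

**Lemma B.3** (Hard instances)**.** *Let $0\le\eta_t\le\eta_+\le\gamma_0$ and $0<\nu<1$. For $i\in[r]$, take $\lambda_i\in\mathcal I$ and $q_i(1)\in[0,\eta_+/\mu]$, and define*

$$q_i(t+1)=(1-\lambda_i\eta_t)^2q_i(t)+\eta_t^2.\tag{B.2}$$

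*Let $\psi$ be a polynomial on $\mathbb R^r$ of degree at most $k$, where $k\ge1$. Suppose that $|\psi|_1(r/\nu)^k\le\epsilon_0$, for a small constant $\epsilon_0=\epsilon_0(k,s,\mu,L)$. Then*

$$\mathfrak R_n\ge\frac{\psi(0)^2}{\bar\lambda^2+(1-\nu)^{-1}\sum_{t\le n}a_t^2},\qquad a_t=\psi(\tilde q(t)).$$

*Here $\tilde q_i$ is deterministic, starts at $q_i(1)$, and follows (B.2) with $\lambda_i$ replaced by $\lambda_i+b_{i,t}\in[\mu,L]$, where $|b_{i,t}|\le C|\psi|_1$. Moreover,*

$$\max_t|a_t-\psi(q(t))|\le C\eta_+\max_t|\psi(q(t))|.\tag{B.3}$$

*The constants do not depend on $r$ or $\nu$.*

*Proof.* **Construction.** Let $\theta=(z,y,x_1,\dots,x_r)\in\mathbb R\times\mathbb R^N\times(\mathbb R^{N+1})^r$ and $\sigma^2=\nu\mu^2/r$. Let $\vartheta$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$F=\frac{\bar\lambda}2(z^2+|y|^2)+\sum_i\frac{\lambda_i}2|x_i|^2+\vartheta\Big(z^2+\sum_i|x_i|^2\Big)\,z\,\psi\Big(\frac{|x_1|^2}{\sigma^2},\dots,\frac{|x_r|^2}{\sigma^2}\Big),$$

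$$f=F\pm\Big(\bar\lambda\sqrt{1-\nu}\,y_I+\sigma\sum_ix_{i,I}\Big).$$

The sample consists of the random sign and an independent index $I$, uniform on $[N]$. Start at $z=0$, $y=0$ and $x_i=\sigma\sqrt{q_i(1)}\,\mathbf e_{N+1}$.

**Membership in $\mathcal P$.** On the support of the cutoff, each squared norm has derivatives bounded by absolute constants. So the derivatives of the last term of $F$, up to order $s+1$, are at most $C\epsilon_0$, uniformly in $N$ and $r$. The noise has norm at most $L$. Thus Assumptions 2.1 and 2.2 hold when $\epsilon_0$ is small.

The minimizer has $z^\star=-\psi(0)/\bar\lambda$ and all other coordinates zero. The Hessian there is block diagonal, so $\operatorname{tr}\Sigma\le(1-\nu)+r\sigma^2/\mu^2=1$. Also $|\theta_0-\theta^\star|^2\le(z^\star)^2+\mu\eta_+\le1$.

**Dynamics.** Work on the event that $I_1,\dots,I_n$ are distinct. Each noise vector is then orthogonal to the current blocks. Put $\tilde q_i(t)=|x_{i,t-1}|^2/\sigma^2$. While the cutoff equals one,

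$$z_t=(1-\bar\lambda\eta_t)z_{t-1}-\eta_ta_t,$$

and $\tilde q_i$ follows (B.2) with the perturbation $b_{i,t}=2z_{t-1}\partial_i\psi(\tilde q(t))/\sigma^2$. By induction on $t$,

$$\tilde q_i(t)\le\frac{\eta_+}\mu\le1,\qquad |a_t|\le|\psi|_1,\qquad |z_t|\le\frac1{\bar\lambda}\max_{j\le t}|a_j|,\qquad |b_{i,t}|\le C\epsilon_0\max_{j\le t}|a_j|.$$

In particular, the cutoff always equals one and $\lambda_i+b_{i,t}\in[\mu,L]$.

The difference $e=\tilde q_i-q_i$ satisfies

$$|e(t+1)|\le(1-\mu\eta_t)|e(t)|+2\eta_t|b_{i,t}|\eta_+/\mu.$$

Hence $\max_t|a_t-\psi(q(t))|\le C\epsilon_0\eta_+\max_t|a_t|$. This implies (B.3) when $\epsilon_0$ is small.

**Risk.** The $(z,y)$ components of $\theta_{t-1}-g_t/\bar\lambda$ are $(-a_t/\bar\lambda,\ \mp\sqrt{1-\nu}\,\mathbf e_{I_t})$. Therefore

$$\min_w|\theta(w)-\theta^\star|^2\ge\min_w\Big\{\frac{(\psi(0)-\sum_tw_ta_t)^2}{\bar\lambda^2}+(1-\nu)|w|^2\Big\}=\frac{\psi(0)^2}{\bar\lambda^2+(1-\nu)^{-1}\sum_ta_t^2}.$$

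The indices are distinct with probability at least $1-n^2/N$. Apply Lemma B.2 and let $N\to\infty$. ∎
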